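# A Dichotomy for the Duality Model of TCP with Queue-Dependent Round Trip Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality model identifies the equilibrium of TCP with the solution of a concave program. For Reno, however, the program depends on round trip times that are themselves part of the equilibrium. We close this loop in the fluid model with additive marking probabilities and no thinning of flows, and obtain a dichotomy. If queueing delay is the same multiple of marking probability at every link, the equilibrium rates are unique and solve a concave program known in advance. Under every other queue management scheme with a monotone marking–delay characteristic, there are networks of Reno sources alone in which a source's rates in two equilibria have an arbitrarily large ratio, and estimating equilibrium rates within any constant factor is PPAD-hard. This holds with at most three links per route and with queueing delay an arbitrarily small fraction of propagation delay. For a scheme with a positive marking threshold and delay at most $B$, on such routes with propagation delay at least $d\ge B$, the duality model balances load and capacity to relative error $O(B/d)$. We show that improving this by more than a constant factor is PPAD-hard.

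## I. Introduction

TCP sources and active queue management (AQM) schemes together decide how a network is shared. Low [8], building on [7], showed that their equilibrium maximizes aggregate utility subject to capacity constraints, with marking probabilities as Lagrange multipliers. For Reno with RED or REM he concluded that the equilibrium rates are unique and can be computed by concave programming.

The utility of a Reno source in [8] contains its round trip time, which is treated as a given constant. But round trip time includes queueing delay, and the AQM ties queueing delay to the multipliers. Each equilibrium therefore solves a program that can be written down only once that equilibrium is known. In this paper we ask when the equilibrium can be predicted from the network itself: its routes, capacities, propagation delays and AQM.

We describe an AQM by the monotone curve of marking probabilities and queueing delays that it can sustain (Section II). If all links share one ray through the origin, the duality model holds with a corrected utility function (Section III). Our main result is that this is the only such case (Section IV). For any other curve, or family of curves, there are networks running a single TCP algorithm that have widely different equilibria. It is PPAD-hard to estimate the rates of an equilibrium within any constant factor, and NP-hard to tell whether a given source can be starved. Neither short routes of three links nor small queueing delays prevent this.

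The same construction shows that, for schemes such as RED with a positive threshold and a finite buffer, the duality model is the best tractable approximation up to a constant factor, unless PPAD has polynomial-time algorithms. Accuracy here means imbalance between load and capacity. We also show that three links per route are necessary for hardness (Section V).

The equilibrium equations we study go back to Misra, Gong and Towsley [9] and to Bu and Towsley [2], who solve them numerically for networks and analyze a single congested router. Uniqueness on particular topologies, in a different TCP model, is proved in [5]. The recent equilibrium framework of [1] leaves out the round trip time factor. The closest work is that of Tang, Wang, Low and Chiang [12]; see also [11]. They show that *different* protocols reacting to different prices can have multiple equilibria, and they give sufficient conditions for uniqueness. Here one protocol suffices and the condition on the AQM is necessary and sufficient. We know of no earlier hardness result for either model. Our reduction starts from the Pure-Circuit problem [4]. It is similar in spirit to the theorem of Chen, Paparas and Yannakakis [3] that non-monotonicity makes markets hard.

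## II. A model with queue-dependent round trip times

A network has a set $L$ of links with capacities $c_l>0$ and a set $S$ of sources. Source $s$ consists of $N_s$ identical connections with propagation delay $d_s>0$ and nonempty route $L_s\subseteq L$. As in [8], the routes define an arbitrary 0–1 routing matrix $R$. Link $l$ has marking probability $p_l$ and queueing delay $\tau_l$. Source rates $x$ and link loads $y$ are given by

$$q_s=\sum_{l\in L_s}p_l,\qquad D_s=d_s+\sum_{l\in L_s}\tau_l,\qquad x_s=\frac{N_sW(q_s)}{D_s^{\gamma}},\qquad y=Rx. \tag{1}$$

The pair $(W,\gamma)$, with $\gamma>0$, describes the TCP algorithm. We assume throughout:

**A1:** $W:(0,\infty)\to[0,\infty)$ is continuous, with $W(0):=W(0+)=\infty$ and $W(\infty)=0$. For some $\bar q\in(0,\infty]$, $W$ is twice continuously differentiable with $W'<0$ on $(0,\bar q)$, and vanishes on $[\bar q,\infty)$.

**A2:** The pair $(p_l,\tau_l)$ lies on a curve $\Gamma_l(r)=(P_l(r),T_l(r))$, $r\ge0$, called the *characteristic* of the link. The functions $P_l,T_l$ are nonnegative and nondecreasing, $P_l(r)+T_l(r)=r$, and $P_l$ is unbounded.

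Condition A1 holds with $\gamma=1$ for Reno-1 of [8], where $W(q)=\sqrt{3(1-q)/(2q)}$, for Reno-2, and for the square-root law $W(q)=\sqrt{3/(2q)}$.

Condition A2 parametrizes a continuous monotone curve from the origin. We call $r_l$ the *state* of link $l$. Both $P_l$ and $T_l$ are 1-Lipschitz. Continuing the curve beyond $p=1$ is a convention, and under Reno-1 that part is never used in equilibrium. The *threshold* of a characteristic is $\theta=\max\{r:P(r)=0\}$.

A family $\mathcal G$ of characteristics is *proportional* if there is a single $\lambda\ge0$ such that every member satisfies $T=\lambda P$ wherever $P<\bar q$. Table I gives examples.

| AQM | Characteristic | Proportional? |
|---|---|---|
| REM with zero target queue | $\tau=0$ | yes |
| Linear marking, common slope | $\tau=\lambda p$ | yes |
| RED, positive minimum threshold | $p=[\tau-\theta]^+/\lambda$ for small $p$ | no |
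| REM or PI with positive target; idealized DropTail | $\tau\le\theta$, with equality if $p>0$ | no |

TABLE I. Characteristics of common schemes, with queues measured in units of time.

For $\varepsilon\ge0$, a state vector $r$ is an *$\varepsilon$-equilibrium* if, for all $l$,

$$y_l\le(1+\varepsilon)c_l,\qquad\text{and}\qquad y_l\ge(1-\varepsilon)c_l\ \text{ if } r_l>0. \tag{2}$$

An *equilibrium* is a $0$-equilibrium. Scaling all $N_s$ and $c_l$ by a common factor does not affect (2). A change of time unit only reparametrizes the characteristics and rescales the rates.

*Lemma 1:* Every network has an equilibrium. This remains true if the capacities are continuous functions of $r$ with values in an interval $[c_-,c_+]$, $c_->0$.

**Proof.** Choose $\bar r$ so large that $y_l<c_-$ whenever $r_l\ge\bar r$. Map each $r_l$ to the projection of $r_l+\min\{y_l,2c_+\}-c_l$ onto $[0,\bar r]$. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point $r_l<\bar r$ for all $l$, and (2) follows with $\varepsilon=0$. ■

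## III. Proportional AQM

### *A. Utility function*

Given $\lambda\ge0$, let $X_s(q)=N_sW(q)/(d_s+\lambda q)^\gamma$ on $(0,\bar q)$, and let $U_s$ be an antiderivative of $X_s^{-1}$. This utility is strictly concave and involves no equilibrium quantity.

*Theorem 2:* If all characteristics belong to a proportional family with constant $\lambda$, then the equilibrium rate vector is the unique solution of

$$\max_{x\ge0}\ \sum_sU_s(x_s)\quad\text{subject to}\quad Rx\le c. \tag{3}$$

**Proof.** In equilibrium $p_l<\bar q$, since otherwise link $l$ would have positive state and no load. Hence $D_s=d_s+\lambda q_s$. We can now argue as in [8, Theorem 1]. If $x_s>0$ then $U_s'(x_s)=q_s$, and if $x_s=0$ then $U_s'(0)=\bar q\le q_s$. Together with (2), these are the Karush–Kuhn–Tucker conditions for (3). ■

### *B. Dynamics and the effect of a threshold*

Take the square-root law and the marking rule $p_l=[\tau_l-\theta]^+/\lambda$ with $\lambda>0$. Without feedback delay or queue averaging, the fluid model of [9] for windows $w_s>0$, with the constant of [8], is

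$$\dot w_s=\frac{1-\frac23q_sw_s^2}{D_s},\qquad c_l\dot\tau_l=y_l-c_l,\qquad x_s=\frac{N_sw_s}{D_s}. \tag{4}$$

Here $y_l-c_l$ is replaced by its positive part when $\tau_l=0$. The next argument is of the passivity type in [13]; see [6] for a single link.

*Proposition 3:* If $\theta=0$, the rates along every trajectory of (4) converge to the solution of (3). If $\theta>0$, an equilibrium is locally asymptotically stable provided that each link has $\tau_l^*>\theta$ or $y_l^*<c_l$, and the rows of $R$ of the first kind are linearly independent.

**Proof.** Let $f(w)=3/(2w^2)$, so that $q_s^*=f(w_s^*)$. The function

$$V=\frac12\sum_lc_l(\tau_l-\tau_l^*)^2+\lambda\sum_sN_s\int_{w_s^*}^{w_s}(u-w_s^*)f(u)\,du$$

has compact sublevel sets in $\{\tau\ge0,\ w>0\}$. By complementary slackness, the derivative of its first term is at most $\sum_s(D_s-D_s^*)(x_s-x_s^*)$. Also,

$$D_s(x_s-x_s^*)=N_s(w_s-w_s^*)-x_s^*(D_s-D_s^*).$$

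Whenever $D_s-D_s^*=\lambda(q_s-q_s^*)$ for all $s$, the cross terms cancel and

$$\dot V\le-\sum_s\frac{x_s^*(D_s-D_s^*)^2+\lambda N_s(w_s-w_s^*)\big(f(w_s^*)-f(w_s)\big)}{D_s}. \tag{5}$$

For $\theta=0$ this always holds, and Barbalat's lemma gives $(w,D)\to(w^*,D^*)$.

For $\theta>0$, start at a small distance $\zeta$ from the equilibrium. The queues with $y_l^*<c_l$ empty in time $O(\zeta)$, during which the state moves by $O(\zeta)$. While the state is near the equilibrium, these queues stay empty and the others stay above $\theta$, so (5) holds. This keeps the state near the equilibrium and gives $(w,D)\to(w^*,D^*)$. Linear independence then gives $\tau\to\tau^*$. ■

**Example 1: Two stable equilibria of Reno/RED**

We use the three-link line of [11] with one added link, but with Reno sources only. Links 1–4 have capacities $21,\ 30,\ 21,\ 1/2$ packets/ms, and $\theta=20$ ms. The sources are:

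| Source | Route | $N_s$ | $d_s$ (ms) |
|---|---|---|---|
| 1 | $\{1,2\}$ | 10 | 5 |
| 2 | $\{2,3\}$ | 10 | 5 |
| 3 | $\{1,2,3\}$ | 80 | 180 |
| 4 | $\{1,4\}$ | $\nu$ | 5 |

First omit source 4 and take $\lambda=0$, so that a marking link has delay exactly 20 ms. The following are both equilibria.

- Only link 2 has a queue, with $p_2=f(25)$. The rates are $(10,10,10)$.
- Links 1–3 all mark, with $p_1=p_3=f(36)-f(40.5)>0$ and $p_2=2f(40.5)-f(36)>0$. The windows are $(40.5,40.5,36)$, the round trip times are $(45,45,240)$, and the rates are $(9,9,12)$.

In each case the Jacobian of the loads of the marking links with respect to their marking probabilities is negative definite. Both equilibria therefore persist for small $\lambda>0$.

Now add source 4 with $\nu$ small. In the first equilibrium link 1 has spare capacity, so link 4 marks and $x_4=1/2$. The second persists by the implicit function theorem, with link 4 empty and $x_4=O(\nu)$. Both are stable by Proposition 3, and the ratio of the two rates of source 4 is unbounded as $\nu\to0$. ■

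## IV. General AQM

We now show that any departure from proportionality lets a network simulate circuits with feedback.

### *A. Switching systems*

A *switching system* has a finite set of nodes and, for each node $i$, an affine function

$$h_i(z)=h_i^0+\sum_jA_{ij}z_j,\qquad h_i^0\in\{0,\pm\tfrac12,\pm1\},\quad A_{ij}\in\{0,\pm1\}.$$

The matrix $A$ has at most two nonzero entries per row and three per column. We will build a network whose equilibria force $z_i$ to be close to the sign of $h_i(z)$ whenever $|h_i(z)|\ge1/4$. This is a signed variant of the threshold games of [10].

The main obstacle is that a source loads every link that it senses, so influence between links is mutual. We get around it with two sources whose total rate is fixed by a shared link. If both cross a link $k$, they place a constant load on it. When the AQM is not proportional, however, the *split* between them can depend on the state of $k$. Sending one of them through a further link carries this signal in one direction only.

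### *B. Construction*

The *design data* consist of $(W,\gamma)$, numbers $p_a>0$ and $p_b\ge0$ with $2p_a+p_b<\bar q$, and two distinct vectors $v^a,v^b$ in $\Delta=\{v\in\Re_+^2:v_1+v_2=1\}$.

Let $0<\eta\le\mu<1$ and $M>1$, and put $\varepsilon=\mu^2\eta$. A point $(\Gamma,r^0)$ *fits* $(p,v)$ if $P(r^0)=p$, $T(r^0)\le1/6$, $r^0>\eta/\mu$, and

$$\|\Gamma(r^0+u)-\Gamma(r^0)-uv\|_\infty\le\mu|u|\qquad\text{for }|u|\le\eta/\mu. \tag{6}$$

Suppose that $(\Gamma^a,r^a)$ fits $(p_a,v^a)$ and $(\Gamma^b,r^b)$ fits $(p_b,v^b)$. The two characteristics may be the same.

**Links.** An *$a$-link* has characteristic $\Gamma^a$ and base state $r^a$. A *$b$-link* has characteristic $\Gamma^b$ and base state $r^b$. An *end link* has characteristic $\Gamma^a$, and its base state is the threshold $\theta$ of $\Gamma^a$. We write $u_l$ for $r_l$ minus its base state.

**Sources.** Except for the probes below, a source is specified by its route, a base round trip time $D_s^0\in\{1,2\}$ and a base rate $x_s^0$. We choose $d_s$ and $N_s$ so that these values are attained at $u=0$. Routes will have at most three links, so $d_s\ge1/2$. Let $q_s^0$ be the value of $q_s$ at $u=0$, and define

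$$g_s=\left(-\frac{W'(q_s^0)}{W(q_s^0)},\ \frac{\gamma}{D_s^0}\right),\qquad\alpha_s=g_s\cdot v^a>0,\qquad\beta_s=g_s\cdot v^b>0.$$

For any two sources,

$$\alpha_s\beta_{s'}-\alpha_{s'}\beta_s=\det(g_s,g_{s'})\det(v^a,v^b), \tag{7}$$

which is nonzero unless $g_s$ and $g_{s'}$ are parallel. For a given route, the two choices of $D_s^0$ give vectors $g_s$ that are not parallel.

**Couplers.** A coupler from an $a$-link $k$ to another $a$-link $l$ consists of a new $b$-link $m$ of capacity $2\mu$, a *long* source $s$ on $\{k,m,l\}$, and a *short* source $s'$ on $\{k,m\}$. Both have base rate $\mu$. Take $D_s^0=1$, and define

$$\chi=\frac{\alpha_{s'}\beta_s-\alpha_s\beta_{s'}}{\beta_s+\beta_{s'}},\qquad\chi'=\frac{\alpha_s\beta_{s'}}{\beta_s+\beta_{s'}}.$$

By (7), we can choose $D_{s'}^0$ so that $\chi\ne0$.

**Cells.** Consider a route made of one $a$-link and one $b$-link. Denote its two possible base round trip times by $D',D''$ and the corresponding coefficients by $\alpha',\beta'$ and $\alpha'',\beta''$. By (7), we can order them so that $\rho=\alpha'\beta''/(\alpha''\beta')>1$. Fix an integer $J\ge1$ with

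$$G:=\rho^J\ge80\chi'/|\chi|,$$

and let $n=2J+3$.

A cell is a line of links $0,1,\dots,n$. Links $0$ and $n$ are end links. Links $3,5,\dots,n-2$ are $b$-links, and the rest are $a$-links. For $1\le j\le n$, *chain source* $j$ uses links $j-1$ and $j$. Its base round trip time is 1 for $j\in\{1,2,n\}$. Otherwise it is $D'$ for odd $j$ and $D''$ for even $j$. The base rates are

$$x_1^0=\exp(\alpha_1\eta),\qquad x_n^0=\exp(\alpha_nG\eta),\qquad x_j^0=1\ \text{ otherwise.}$$

The *value* of the cell is $z=u_{n-1}/(G\eta)$.

**Wiring.** Take one cell for each node. If $A_{ij}\ne0$, add a coupler from link $n-1$ of cell $j$ to cell $i$. It ends at link 2 if $A_{ij}\chi>0$, and at link 1 otherwise. Put

$$H=|\chi|G\mu\eta.$$

In cell $i$, let $c_0=1$ and $c_n=1+Hh_i^0$. Every other link of the cell has capacity 2 plus the base rates of the coupler sources that cross it.

**Probes.** Fix a rational $\omega\in(0,H/10]$. On each end link add a single-link source, called a *probe*, with $d_s=1$ and $N_s=\nu$. Since $P^a(\theta+\mu\eta)>0$, we can choose $\nu>0$ so small that

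$$u_l\ge\mu\eta\ \Longrightarrow\ \text{the probe on } l \text{ has rate less than }\omega/(2M^2). \tag{8}$$

Write $\pi_i^-$ and $\pi_i^+$ for the rates of the probes on links $0$ and $n$ of cell $i$.

**Rounding.** The links and sources come from a finite list of types that does not depend on the switching system. Replace their parameters by rationals, rounding $d_s$ upward, so closely that every capacity, and every rate at every state, changes by a factor within $1\pm\varepsilon/10$. A common scaling, which we suppress, then makes all $N_s$ integers.

The network is built in polynomial time. It has at most three links per route and eight sources per link.

### *C. Equilibria of the construction*

*Lemma 4:* There is $\mu\in(0,1)$, depending only on the design data, such that the following holds for all $\eta\le\mu$, all $M>1$, all fitting points and all switching systems. In every $(\varepsilon/2)$-equilibrium of the network:

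1. $|z_i|\le1.1$ for all nodes, and $|u_l|\le\eta/\mu$ for all links.
2. If $\pm h_i(z)\ge1/4$, then $\pi_i^\pm\ge\omega$.
3. If $\pi_i^\pm\ge\omega/M^2$, then $\pm z_i\ge0.9$.

Moreover:

4. If $z^*$ is a $\pm1$ vector with $z_i^*h_i(z^*)\ge1/2$ for all $i$, then some equilibrium has $z_i^*h_i(z)\ge1/4$ for all $i$.

**Proof.** In Steps 1–4 we consider an $\varepsilon$-equilibrium of the unrounded network, and we allow any $h_i^0\in[-5,5]$. Constants in $O(\cdot)$ depend only on the design data, as do $n$, $G$, $\chi$ and $\chi'$. We take $\mu$ small enough at finitely many places. Note that $H=O(\mu\eta)$ and $\eta^2\le\mu\eta$.

*Step 1: Source response.* For a source that is not a probe, let $\ell_s=\log(x_s/x_s^0)$. By A2, the increment of $\Gamma_l$ from its base state is $u_l$ times a vector in $\Delta$. The mean value theorem therefore gives a constant $K\ge1$ such that, whenever $|u_l|\le1/K$ along the route,

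$$\ell_s=-\sum_{l\in L_s}\phi_{sl}u_l\quad\text{for some }\phi_{sl}\in[1/K,K]. \tag{9}$$

This has a consequence for all states. Let $0<\zeta\le1/(3K^3)$.

(∗) If one link of the route has $u_l\ge3K^2\zeta$ and the others have $u_k\ge-\zeta$, then $\ell_s\le-\zeta$. If one has $u_l\le-3K^2\zeta$ and the others have $u_k\le\zeta$, then $\ell_s\ge\zeta$.

For the first claim, lower $u_l$ to $3K^2\zeta$ and lower any other positive $u_k$ to $0$. This can only increase the rate, and (9) then gives $\ell_s\le-3K\zeta+2K\zeta\le-\zeta$. The second claim is symmetric.

*Step 2: All states are near their base values.* Probe rates are finite, so $u_l>0$ at every end link. Let $E_l$ be the total coupler load on a cell link $l$ minus its base value, and let $E$ be the maximum of $|E_l|$ over the whole network. The two sources of a coupler have total rate at most $2\mu(1+\varepsilon)$, so $E=O(\mu)$.

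Fix a cell. Put $\xi_j=x_j-1$ for its chain sources and $\xi_0=\xi_{n+1}=0$. For each of its links put $Y_l=\xi_l+\xi_{l+1}$, and let $\sigma_l=1$ if $u_l\ge\mu\eta$ and $\sigma_l=-1$ otherwise.

The upper bound in (2) gives $Y_l\le O(E+\eta)$. If $\sigma_l=1$, the lower bound in (2) and (8) give $Y_l\ge-O(E+\eta)$. Thus $\sigma_lY_l\ge-O(E+\eta)$ for every $l$. On the other hand,

$$\sum_{l=0}^n\sigma_lY_l=\sum_{j=1}^n(\sigma_{j-1}+\sigma_j)\xi_j\le O(\eta).$$

Indeed, by monotonicity and (9), $\xi_j\le O(\eta)$ when both signs are positive, and $\xi_j\ge-O(\eta)$ when both are negative. Hence $|Y_l|=O(E+\eta)$ for every $l$. Starting from $\xi_1=Y_0$, we get $|\xi_j|=O(E+\eta)$, and so $|\ell_j|=O(E+\eta)$, for every $j$.

Now apply (∗) along the cell. From $u_0>0$ we obtain $u_1\le O(E+\eta)$, then $u_2\ge-O(E+\eta)$, and so on. This bounds the odd links from above and the even links from below. Since $n$ is odd, starting from $u_n>0$ gives the opposite bounds. Thus $|u_l|=O(E+\eta)$ on all cell links.

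Let $\zeta$ be $\eta$ plus the largest $|u_l|$ over all cell links. Suppose the link $m$ of a coupler had $|u_m|\ge3K^2\zeta$. By (∗), either $r_m>0$ and both of its sources have $\ell\le-\eta$, or both have $\ell\ge\eta$. Either case violates (2), because $\varepsilon=\mu^2\eta$. So $|u_m|=O(E+\eta)$, and (9) applied to the coupler sources gives $E=O(\mu(E+\eta))$. For small $\mu$ we conclude that

$$E=O(\mu\eta),\qquad |u_l|=O(\eta)\ \text{ for all links}. \tag{10}$$

In particular $|u_l|\le\eta/\mu$. All states are therefore positive, and $|y_l-c_l|\le\varepsilon c_l$ at every link. By (6) and A1, we may also take $\phi_{sl}=\alpha_s+O(\mu)$ at $a$-links and $\phi_{sl}=\beta_s+O(\mu)$ at $b$-links in (9).

*Step 3: The value of a cell.* The load conditions in a cell now read

$$\xi_1=-\pi^-+O(\mu\eta),\qquad\xi_j+\xi_{j+1}=O(\mu\eta)\ \ (1\le j<n),\qquad\xi_n=-\pi^++O(\mu\eta).$$

Write $\pi=\pi^-\ge0$. Then $\xi_j=(-1)^j\pi+O(\mu\eta)$ and $\pi^+=\pi+O(\mu\eta)$. Substitute into (9). Up to errors $O(\mu\eta)$, and with some $\phi,\phi'\in[1/K,K]$, sources $1$ and $n$ give

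$$\alpha_1(u_1-\eta)=\pi-\phi u_0,\qquad\alpha_n(u_{n-1}-G\eta)=\pi-\phi'u_n. \tag{11}$$

To the same accuracy, the other sources give

$$\alpha_2(u_1+u_2)=-\pi,\qquad\alpha'u_{j-1}+\beta'u_j=\pi,\qquad\beta''u_j+\alpha''u_{j+1}=-\pi,$$

for $j=3,5,\dots,n-2$. Eliminating $u_2,\dots,u_{n-2}$ yields

$$u_{n-1}+Gu_1=-C\pi+O(\mu\eta) \tag{12}$$

for a constant $C>0$.

If both $u_0$ and $u_n$ were less than $\mu\eta$, then (11) would give $u_{n-1}+Gu_1\ge2G\eta-O(\mu\eta)$, contradicting (12). So (8) applies to at least one probe, and therefore $\pi=O(\mu\eta)$. Now (12) gives $u_1=-z\eta+O(\mu\eta)$, and hence $u_2=z\eta+O(\mu\eta)$. Equation (11) becomes

$$1+z=\frac{\phi u_0}{\alpha_1\eta}+O(\mu),\qquad1-z=\frac{\phi'u_n}{\alpha_nG\eta}+O(\mu).$$

Since $u_0,u_n>0$, we have $|z|\le1.1$ and $|u_1|,|u_2|\le2\eta$. Using (8) once more,

$$\pi^\pm\ge\omega/(2M^2)\ \Longrightarrow\ \pm z\ge1-O(\mu)\ge0.9. \tag{13}$$

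*Step 4: Interaction of cells.* Consider a coupler from link $k$ of cell $j$ to link $l$ of cell $i$. Its total rate is $2\mu+O(\mu\varepsilon)$, so $\ell_s+\ell_{s'}=O(\mu\eta)$. Up to errors $O(\mu\eta)$,

$$\ell_s=-\alpha_s(u_k+u_l)-\beta_su_m,\qquad\ell_{s'}=-\alpha_{s'}u_k-\beta_{s'}u_m.$$

Eliminating $u_m$ gives $\ell_s=\chi u_k-\chi'u_l+O(\mu\eta)$. We have $u_k=G\eta z_j$ and $|u_l|\le2\eta$. By the choice of $G$,

$$\big|x_s-\mu-H\,\mathrm{sign}(\chi)\,z_j\big|\le H/40+O(\mu H). \tag{14}$$

Now form $\sum_l(-1)^{l+1}(y_l-c_l)$ over cell $i$. This sum is $O(\varepsilon)$, and every chain source cancels from it exactly. Hence

$$\pi_i^+-\pi_i^-=Hh_i^0+E_2-E_1+E_{n-1}+O(\varepsilon).$$

Both sources of each outgoing coupler cross link $n-1$, so $E_{n-1}=O(\mu\varepsilon)$. At most two couplers enter the cell, and $\varepsilon=O(\mu H)$. By (14) and the wiring rule,

$$\big|\pi_i^+-\pi_i^--Hh_i(z)\big|\le H/20+O(\mu H)\le H/10.$$

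Since rates are nonnegative,

$$\pm h_i(z)\ge1/4\ \Longrightarrow\ \pi_i^\pm\ge0.15H\ge1.5\,\omega. \tag{15}$$

*Step 5: Conclusion.* An $(\varepsilon/2)$-equilibrium of the rounded network is an $\varepsilon$-equilibrium of the unrounded one. So claims 1–3 follow from (10), Step 3, (13) and (15).

For claim 4, add to the capacity of link $n$ of cell $i$ the state-dependent amount $H\psi_i$, where

$$\psi_i=z_i^*\min\big\{4,\ [\tfrac14-z_i^*h_i(z)]^+\big\}.$$

By Lemma 1 the modified network has an equilibrium. It is an $\varepsilon$-equilibrium of the unrounded network with constants $h_i^0+\psi_i\in[-5,5]$. Hence $|z_i|\le1.1$ and $|h_i(z)|\le3.2$, so that $z_i^*(h_i(z)+\psi_i)\ge1/4$. By (15) and (13), $|z_i-z_i^*|\le0.1$ for all $i$. Then $z_i^*h_i(z)\ge0.3$, so every $\psi_i$ vanishes. The state is therefore an equilibrium of the network without the modification. ■

### *D. The dichotomy*

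We use the following result. A *Pure-Circuit* instance is a circuit, with cycles allowed, in which each node is the output of exactly one gate. A solution labels every node true, false or undecided, subject to these rules:

- A COPY gate reproduces a decided input.
- A NOR gate outputs true if both inputs are false, and false if either input is true.
- A PURIFY gate has one input and two outputs. At least one output is decided, and both reproduce a decided input.

Finding a solution is PPAD-complete, even if each node is the input of exactly one gate [4, Theorem 2.1 and Corollary 2.3].

*Theorem 5:* Fix $(W,\gamma)$ and a family $\mathcal G$ of characteristics, possibly a single one, that is not proportional. For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. For every $M>1$ there are $\omega>0$ and a class of networks in which:

1. Some network has two equilibria in which the rates of one source differ by a factor greater than $M$.
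2. It is PPAD-hard to find an $\varepsilon_0$-equilibrium. It is also PPAD-hard to find a vector that is componentwise within a factor $M$ of the rates of some equilibrium.
3. It is NP-hard to distinguish whether a given source has rate at least $\omega$ in every equilibrium, or less than $\omega/M$ in some equilibrium.

These networks use characteristics from $\mathcal G$, the single TCP algorithm $(W,\gamma)$, and a fixed finite list of link and source parameters. They have at most three links per route and eight sources per link. In every $\varepsilon_0$-equilibrium, $D_s\le(1+\delta)d_s$ for all $s$.

**Proof.** We may assume that $\delta\le1$ and $M$ is an integer. Call $(\Gamma,r)$ *regular* if $\Gamma\in\mathcal G$, $r>0$, $P(r)<\bar q$, and $\Gamma$ is differentiable at $r$.

Characteristics are Lipschitz. If all regular points had the same derivative $v$, we would have $\Gamma(r)=rv$ wherever $P<\bar q$. Since $P$ is unbounded, $v_1>0$, and $\mathcal G$ would be proportional. So there are two regular points with different derivatives, say at marking probabilities $p'$ and $p''$.

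Choose a regular point $(\Gamma^a,r^a)$ whose marking probability satisfies $0<2p_a<\bar q-\max\{p',p''\}$. Its derivative differs from that of at least one of the two points; call that one $(\Gamma^b,r^b)$.

Change the time unit so that both delays are at most $\delta/12$. At these points the new parameter is a differentiable function of the old one with positive derivative. Thus the curves remain differentiable there, with derivatives $v^a\ne v^b$. This fixes the design data, and Lemma 4 fixes $\mu$.

For small $\eta$ both points fit, by differentiability, and $\eta/\mu\le\delta/12$. Put $\varepsilon_0=\mu^2\eta/2$. By Lemma 4(1), the queueing delay on any route is at most $\delta/2\le\delta d_s$. We take the class of networks built from all switching systems.

*Claim 1.* Use one node with $h(z)=z$. Lemma 4(4) applies to both $z^*=1$ and $z^*=-1$. The first equilibrium has $\pi^+\ge\omega$. The second has $z\le-0.9$, and therefore $\pi^+<\omega/M^2$.

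*Claim 2.* Represent true by $+$ and false by $-$. Give the output node of each gate, with inputs $j$ and $k$, the following function:

$$\text{COPY: } z_j;\qquad\text{NOR: } -1-z_j-z_k;\qquad\text{PURIFY: } z_j+\tfrac12\ \text{ and }\ z_j-\tfrac12.$$

Given estimates of the rates, label node $i$ with $\pm$ if the estimate of $\pi_i^\pm$ is at least $\omega/M$. If neither estimate is, leave it undecided.

Given instead an $\varepsilon_0$-equilibrium, note that the rate of a probe is a fixed continuous nonincreasing function of the state of its link. Fix a rational state at which this rate lies strictly between $\omega/M^2$ and $\omega$. Assign the label $\pm$ when the corresponding end link has at most that state.

In both cases, Lemma 4 shows that $\pm h_i(z)\ge1/4$ forces the label $\pm$, and that the label $\pm$ forces $\pm z_i\ge0.9$. In particular no node receives both labels.

The COPY rule is immediate. At a NOR gate, two false inputs give $h\ge0.8$, and one true input gives $h\le-1-0.9+1.1=-0.8$. At a PURIFY gate, a decided input gives both functions its sign, with magnitude at least $0.4$. For any input, one of the two functions has magnitude at least $1/2$. So the labels solve the Pure-Circuit instance.

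*Claim 3.* Given a 3SAT formula, take a node with $h_i=z_i$ for each variable. Add two literal nodes with functions $z_i-\frac12$ and $-z_i-\frac12$. Distribute the literals through binary trees of COPY nodes. Evaluate the formula with OR nodes $z_j+z_k+1$ and AND nodes $z_j+z_k-1$. Let $o$ be the output node; the designated source is the probe with rate $\pi_o^-$.

A satisfying assignment extends to a vector $z^*$ as in Lemma 4(4), with $z_o^*=1$. Some equilibrium then has $z_o\ge0.9$, and so $\pi_o^-<\omega/M^2$.

Suppose the formula is unsatisfiable, and take any equilibrium. For each variable, at least one literal node has $h\le-1/2$, and hence value at most $-0.9$. Set one such literal to false. The resulting assignment falsifies some clause. An OR node whose inputs are both at most $-0.9$ has $h\le-0.8$, and so does an AND node with one such input. Propagating from that clause gives $h_o\le-1/4$, and so $\pi_o^-\ge\omega$. ■

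**Remarks:**

1. By Theorems 2 and 5, equilibrium rates are unique on every network with characteristics in $\mathcal G$ if and only if $\mathcal G$ is proportional. Even linear marking with two different slopes falls on the hard side.
2. Theorem 5 concerns only the characteristic, not the way the AQM reaches it. Unless PPAD has polynomial-time algorithms, no choice of gains or filters, and no central controller, brings all these networks to an $\varepsilon_0$-equilibrium with a polynomial amount of computation.

## V. What remains computable

### *A. Accuracy of the duality model*

The natural way to use [8] for prediction is to replace each round trip time by the propagation delay, that is, to solve (3) with $\lambda=0$. For schemes with a threshold, this is optimal up to a constant factor.

*Theorem 6:* Fix $(W,\gamma)$ and a characteristic $\Gamma$ with threshold $\theta>0$ and $T\le B<\infty$. For $d\ge B$, let $\mathcal N(d)$ be the class of networks in which all links use $\Gamma$, all routes have at most three links, and all $d_s\ge d$.

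1. For every network in $\mathcal N(d)$, a dual solution of (3) with $\lambda=0$ yields a $(3\gamma B/d)$-equilibrium.
2. There is $\kappa>0$, depending only on $(W,\gamma,\Gamma)$, such that for every fixed $d\ge B$ it is PPAD-hard to find a $(\kappa B/d)$-equilibrium in $\mathcal N(d)$.

**Proof.** Let $(x^*,p^*)$ be primal-dual optimal. Let $r_l$ be the smallest state with $P(r_l)=p_l^*$, so that $r_l>0$ exactly when $p_l^*>0$. The rates (1) at this state are $x_s=x_s^*(d_s/D_s)^\gamma$. They lie between $(1-3\gamma B/d)x_s^*$ and $x_s^*$. Feasibility and complementary slackness of $(x^*,p^*)$ give the first claim.

For the second, note that $P$ is absolutely continuous. So there is a point of differentiability with $P'>0$ and marking probability $p_a\in(0,\bar q/2)$. By monotonicity, there are then $\Lambda,\zeta>0$ such that increments of $\Gamma$ from this point satisfy

$$|\Delta P|\le\zeta\ \Longrightarrow\ |\Delta T|\le\Lambda|\Delta P|.$$

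Take the design data $p_a$, $p_b=0$, $v^a=(1,0)$, $v^b=(0,1)$. They do not depend on $d$, so neither does the number $\mu$ of Lemma 4.

Measure time in units of $2d$. The threshold becomes $\tilde\theta=\theta/(2d)$. Put $\eta=\mu\tilde\theta/4$ and $r^b=\tilde\theta/2$, and let $r^a>\tilde\theta$ be the state of the point chosen above.

The characteristic equals $(0,r)$ on $[0,\tilde\theta]$, so (6) holds at $r^b$ with no error. At $r^a$, once $\tilde\theta/4\le\zeta$, the left side of (6) is at most $\Lambda|u|/(2d)$. Both delays are at most $B/(2d)$. Hence both points fit for all $d$ beyond some $d_0\ge B$.

The networks of Section IV have $d_s\ge1/2$ in the new unit, so they lie in $\mathcal N(d)$. The proof of Theorem 5(2) gives hardness at accuracy

$$\frac{\mu^2\eta}{2}=\frac{\mu^3\theta}{16d}.$$

For $B\le d<d_0$, use $\mathcal N(d_0)\subseteq\mathcal N(d)$. The value $\kappa=\mu^3\theta/(16d_0)$ covers both cases. ■

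The accuracy in Theorem 6(1) concerns link loads. It does not carry over to individual rates: by Theorem 5(1), however small $B/d$ is, there are networks on which no single prediction is close to the rates of every equilibrium.

### *B. Routes with two links*

The route length in Theorem 5 cannot be reduced. The reason is the classical one of diagonal dominance.

*Theorem 7:* Suppose every route has at most two links. The characteristics may be arbitrary, and each source may have its own $(W_s,\gamma_s)$.

1. All equilibria have the same link loads. The equilibrium is unique unless two disjoint nonempty sets of links have equal total capacity.
2. Suppose also that the $W_s$ are locally Lipschitz, that link and source types come from a fixed finite list, and that the number of sources per link is bounded. Then, for $0<\varepsilon\le1/2$, an $\varepsilon$-equilibrium can be found with $O(\varepsilon^{-1}\log(|L|/\varepsilon))$ evaluations of the rates (1).

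**Proof.** Let $r,r'$ be equilibria. Put $\sigma_l=\mathrm{sign}(r_l-r_l')$ where $r_l\ne r_l'$. Elsewhere choose $\sigma_l=\pm1$ to agree in sign with $y_l-y_l'$. By (2),

$$\sum_l|y_l-y_l'|=\sum_l\sigma_l(y_l-y_l')=\sum_s(x_s-x_s')\sum_{l\in L_s}\sigma_l. \tag{16}$$

If the inner sum is positive, then $r\ge r'$ along the whole route, so $x_s\le x_s'$. The negative case is symmetric. Every term on the right is thus nonpositive, and $y=y'$.

Repeat with $\sigma_l=0$ wherever $r_l=r_l'$. The terms on the right of (16) are again nonpositive, so they all vanish. A positive rate is strictly decreasing in the states on its route. Hence each source has $x_s=0$ or $\sum_{l\in L_s}\sigma_l=0$, and so $\sum_l\sigma_ly_l=0$. Links with $\sigma_l\ne0$ have $y_l=c_l$. Therefore $\sum_l\sigma_lc_l=0$, which proves the first claim.

For the second, take $c_\pm$ and $\bar r$ as in Lemma 1. Let $\hat y$ be the loads with each rate truncated at $2c_+$. Let $\Lambda$ be a Lipschitz constant of all the $\hat y_l$ on $[0,\bar r]^L$ in the $\ell_1$ norm. These constants do not grow with the network. Put $\psi=\varepsilon c_-/(2\bar r)$ and iterate

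$$r_l\ \leftarrow\ \text{the projection of }\ \frac{\Lambda r_l+\hat y_l-c_l}{\Lambda+\psi}\ \text{ onto }[0,\bar r].$$

Raising one state $r_k$ by $u$ lowers $\hat y_k$ by some $a\in[0,\Lambda u]$. It lowers the other loads by at most $a$ in total, because each source on $k$ uses at most one other link. So the iteration is an $\ell_1$ contraction with factor $\Lambda/(\Lambda+\psi)$.

Its fixed point has $\hat y_l\le(1+\varepsilon/2)c_l$, and $\hat y_l\ge c_l$ where $r_l>0$. After $O(\varepsilon^{-1}\log(|L|/\varepsilon))$ steps we are within $\zeta=\varepsilon c_-/(2\Lambda(|L|+1))$ of it. Set all coordinates that are at most $\zeta$ to zero. The remaining coordinates are positive at the fixed point, and each load is within $\varepsilon c_-/2$ of its value there. Thus (2) holds for $\hat y$, and no truncation is active. ■

## VI. Conclusions

When queueing delay is counted in the round trip time, the AQM decides whether the equilibrium of TCP can be predicted. If delay is a common multiple of marking probability, the network has in effect one congestion measure, and a concave program gives its rates. Otherwise a single TCP algorithm already reacts to two measures, and this is enough to simulate circuits. Small queues make the duality model accurate for link loads. For schemes with a threshold, that accuracy is optimal up to a constant factor unless PPAD is tractable. Small queues do not make individual rates predictable.

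These results have limitations. Like [8], we add marking probabilities along a route and ignore the thinning of flows by drops. The hard networks are worst cases, with tuned capacities and large numbers of connections. We have proved stability of multiple equilibria only for Example 1, and only without feedback delay. It would be interesting to know how often multiple equilibria arise in measured topologies, and which one the delayed dynamics selects.
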